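# The Limits of Time-Adaptive Attenuation in Online Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Xu (JAIR 2025) balance relevance and diversity under known i.i.d. arrivals by time-adaptive attenuation: assignments are sampled with probabilities that change over time but do not depend on the realized inventory. We show how far this approach can be improved. Suppose each assignment uses at most Δ offline agents, each of capacity at least B, and let ρ ∈ (0,1] solve (ρe^{1−ρ})^B = 1/Δ. As Δ → ∞ with B/ln ln Δ → ∞, two worst-case ratios, summed over the two objectives, both equal (1+o(1))ρ.

The first compares inventory-blind sampling with the best *online* policy. It is unchanged if each arrival may propose polynomially many (in Δ) assignments and conflicts are resolved in hindsight. The second compares sampling schedules whose selection probabilities never increase, including that of Xu and Xu, with unrestricted schedules. For every B, both ratios are Δ^{−1/B} up to polylogarithmic factors in Δ. In contrast, policies that see the inventory but not the time always attain half of what any online policy attains.

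## 1 Introduction

Recommendation and crowdsourcing platforms offer each arriving user a small set of items or tasks. The set should be both relevant and diverse, and every item has a limited supply. When choosing it, a platform can consult two things besides the user's type: the *clock* and the *remaining inventory*.

Xu and Xu [11] proposed a bi-objective model of such markets and an algorithm, ATT, built around the clock. ATT samples an assignment with a precomputed, time-dependent probability, and looks at the inventory only to check that the sample fits. Its two competitive ratios sum to (1−e^{−Δ})/Δ, and they give a nearly matching upper bound relative to a linear program (LP).

That bound leaves open how much the approach itself loses. On its hard instance even a clairvoyant selects at most one assignment, so the loss comes from the LP. The instance also has unit capacities, whereas real capacities are often large. We therefore ask how the best attenuation scheme compares with the best online policy, and how the answer depends on the capacities.

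### 1.1 Main Model

We use the model of [11]. Each offline agent $i\in I$ has an integer capacity $c_i$. In each of $T$ rounds one online agent arrives, independently of type $j\in J$ with probability $r_j/T>0$. Type $j$ has a collection $\mathcal S_j$ of *assignments*. Each assignment $S$ consists of a nonempty set of offline agents and has utilities $\mathbf w(S),\mathbf d(S)\ge0$. Assignments of different types are regarded as distinct.

An online policy irrevocably selects at most one assignment for each arrival. A selection adds one to the *load* of each of its offline agents. An agent is *full* when its load equals its capacity. Only *safe* assignments, those with no full agent, may be selected. We write $\mathrm{ALG}_{\mathbf w}$ and $\mathrm{ALG}_{\mathbf d}$ for the expected total utilities. In a *$(\Delta,B)$-instance*, all assignments have size at most $\Delta$ and all capacities are at least $B$. We assume $\Delta\ge2$.

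**Classes of Policies.**

- A *scheduled* policy fixes, for each round and type, a distribution over assignments and rejection. It samples independently across rounds and selects the sample if it is safe. It is *static* if the distributions do not depend on the round.
- A scheduled policy is *front-loaded* if, for each $S$, the probability that $S$ is selected in round $t$ is non-increasing in $t$. Static policies are front-loaded, because loads only grow. With exact attenuation factors, so are non-adaptive attenuation, where this probability is constant, and ATT, where it is proportional to $(1-\Delta/T)^{t-1}$.
- An *$L$-list* policy writes down at most $L$ assignments for each arrival. The list depends only on the round, the type, and a shared random seed independent of the arrivals. After round $T$, the policy selects at most one entry from each list, subject to the capacities. Every scheduled policy is a 1-list policy. So is independent sampling followed by any contention resolution scheme.
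- A *clock-free* policy is a deterministic function of the arriving type and the remaining capacities.

### 1.2 Main Contributions

Let $\psi(x)=xe^{1-x}$, which increases from 0 to 1 on $[0,1]$. For $\Gamma\ge1$, define $\rho_B(\Gamma)\in(0,1]$ by
$$\psi(\rho_B(\Gamma))^B=1/\Gamma,$$
and put $\rho_B(\Gamma)=1$ for $\Gamma<1$. Let $\mathrm{LP}_{\mathbf w}$ and $\mathrm{LP}_{\mathbf d}$ be the values of the benchmark LPs in Section 3. The *score* of a policy is $\mathrm{ALG}_{\mathbf w}/\mathrm{LP}_{\mathbf w}+\mathrm{ALG}_{\mathbf d}/\mathrm{LP}_{\mathbf d}$.

We first record what sampling achieves with no attenuation.

**Theorem 1.** [Section 3.1] *Let $\rho=\rho_B(\Delta)$, and let $\alpha,\beta\ge0$ with $\alpha+\beta\le1$. On every $(\Delta,B)$-instance, a static policy attains at least the fractions*
$$\Big(\rho-\frac{\rho}{1+B(1-\rho)}\Big)\cdot(\alpha,\beta)$$
*of the two LP values.*

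Our main results are two constructions that nearly match this guarantee. In both, a simple online policy is almost optimal.

**Theorem 2.** [Section 4] *Let $K_1=6B^{3/2}\ln(15L\Delta)$. For all $\Delta,B,L$ and $\varepsilon\in(0,1)$, there is a $(\Delta,B)$-instance on which*

1. *for either objective, a clock-free greedy policy attains a fraction $1-\varepsilon$ of the LP value;*
2. *every $L$-list policy has score at most $\rho_B(\Delta/K_1)+\varepsilon$.*

**Theorem 3.** [Section 5] *Let $K_2=C\theta^{-2}\sqrt B\,\ln^2(\Delta/\theta)$, where $C$ is an absolute constant. For all $\Delta,B$ and $\theta\in(0,1/2]$, there is a $(\Delta,B)$-instance with one assignment per type on which*

1. *for either objective, a scheduled policy attains a fraction $1-\theta$ of the LP value;*
2. *every front-loaded policy has score at most $(1+4\theta)\,\rho_B(\Delta/K_2)$.*

For unit capacities, Theorem 2 says that every attenuation scheme can lose a factor $\Omega(\Delta/\ln\Delta)$ to greedy, and that a constant ratio requires lists of size $e^{\Omega(\Delta)}$. Theorem 3 says that the freedom to postpone assignments can be worth a factor $\Omega(\Delta/\ln^2\Delta)$. Both constructions use very large markets, exponential in $\Delta$.

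Once a policy can use the inventory, the clock matters much less.

**Theorem 4.** [Section 3.2] *On every instance and for every online policy ALG, some initial random choice among clock-free policies earns at least $\frac12(\mathrm{ALG}_{\mathbf w},\mathrm{ALG}_{\mathbf d})$. For such mixtures, $1/2$ is the best constant valid on all instances.*

**Asymptotic Tightness.** Let $\sigma_1$ be the best worst-case sum of ratios of $L$-list policies against online policies. Let $\sigma_2$ be that of front-loaded policies against scheduled policies. Section 2 gives the formal definition.

**Corollary 1.** [Section 6]

(a) *With absolute constants, $\sigma_1,\sigma_2=\Omega(\Delta^{-1/B})$, while*
$$\sigma_1=O\big((\ln(L\Delta)/\Delta)^{1/B}\big),\qquad \sigma_2=O\big((\ln^2\Delta/\Delta)^{1/B}\big).$$

(b) *If $\Delta\to\infty$ and $\ln\ln(L\Delta)=o(B)$, both equal $(1+o(1))\rho_B(\Delta)$.*

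(c) *If $\Delta\to\infty$, $\ln\Delta=o(B)$ and $B\ln(L\Delta)=\Delta^{o(1)}$, both equal $1-(\sqrt2+o(1))\sqrt{\ln\Delta/B}$.*

*The same statements hold if either benchmark is replaced by the clairvoyant optimum or by the LP.*

For example, if $B\sim\ln\Delta$ and $L$ is polynomial in $\Delta$, both ratios tend to $0.158\ldots$, the root of $x-\ln x=2$ in $(0,1)$.

### 1.3 Related Work

Time-adaptive attenuation appears in Xu [12], who also shows that static sampling attains $(1-e^{-\Delta})/\Delta$. For $B\gg\ln\Delta\gg1$, he obtains the LP-relative ratio $1-\kappa\sqrt{\ln\Delta/B}$ with $\kappa$ located between $\sqrt2$ and $2\sqrt2$. Theorem 1 is a routine refinement of that analysis. Together with Remark 1, it identifies the constant as $\sqrt2$ in the present model when $B=\Delta^{o(1)}$. Ma, MacRury and Zhang [7] show that $(1-e^{-\Delta})/\Delta$ can be beaten under homogeneous Poisson arrivals.

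The closest hardness result is due to Marinkovic, Soto and Verdugo [9]. For unit capacities and i.i.d. arrivals, they bound the ratio against the clairvoyant by $O(\ln\Delta/\Delta)$. For single-minded, non-identical buyers, Fotakis, Platanos and Tolias [5] attain $\Omega(\Delta^{-1/B})$ and prove an upper bound with exponent $1/(B+1)$. These bounds apply to all online policies, so they do not separate one kind of policy from another. Ours apply to restricted classes but use online benchmarks, and they are asymptotically exact once $B\gg\ln\ln\Delta$.

Such separations are adaptivity gaps in the sense of Dean, Goemans and Vondrák [3]. List policies extend the local menus of Ahmadian, Cohen and Roghani [1], who show that lists of size $L$ lose only an $O(L^{-1/2})$ fraction in unweighted bipartite matching. Policies that follow a fixed calendar are studied in [8]. Single-resource thresholds that depend only on the stock are studied in [6].

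**Table 1. Glossary of Notation**

| Symbol | Meaning |
|---|---|
| $\Delta$, $B$ | Upper bound on assignment size; lower bound on capacity |
| $T$, $r_j$ | Number of rounds; arrival rate of type $j$ |
| $L$ | Largest list size |
| $\psi(x)$ | $xe^{1-x}$ |
| $\rho_B(\Gamma)$ | Root of $\psi(x)^B=1/\Gamma$ in $(0,1]$ |
| $\mathrm{Poi}(\lambda)$ | Poisson variable with mean $\lambda$ |

## 2 Preliminaries and Main Techniques

**Competitive Ratio.** A class $\mathcal P$ *achieves $(\alpha,\beta)$ against* a class $\mathcal Q$ if, on every $(\Delta,B)$-instance, some policy in $\mathcal P$ earns at least $\alpha$ times the best $\mathbf w$-value in $\mathcal Q$ and at least $\beta$ times the best $\mathbf d$-value in $\mathcal Q$. The quantities $\sigma_1$ and $\sigma_2$ are the suprema of $\alpha+\beta$ over such pairs $\alpha,\beta\ge0$.

**Example 1** (The Clock Can Be Worth a Factor of Two). There is one offline agent, of capacity one, and $\mathbf w=\mathbf d$. Type 1 has rate $\varepsilon$ and utility $1/\varepsilon$. Type 2 has rate $T-\varepsilon$ and utility 1.

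A clock-free policy earns at most $1+1/T$ if it accepts both types, and at most 1 otherwise. Accepting type 1 at any time and type 2 only in the last round earns $p/\varepsilon+1-p$, where $p=1-(1-\varepsilon/T)^T\in[1-e^{-\varepsilon},\varepsilon]$. This tends to 2 as $\varepsilon\to0$. ∎

**Two Estimates.** Since $x\le\psi(x)\le ex$ on $[0,1]$,
$$\Gamma^{-1/B}/e\le\rho_B(\Gamma)\le\Gamma^{-1/B}\qquad(\Gamma\ge1).\tag{1}$$
Since $B!\le e\sqrt B\,(B/e)^B$,
$$\Pr[\mathrm{Poi}(xB)=B]\ge\frac{\psi(x)^B}{e\sqrt B}.\tag{2}$$

**Main Techniques.** Suppose the loads are Poisson with mean $xB$. Then roughly a fraction $\psi(x)^B$ of the agents are full, so assignments of size $\Delta$ stop fitting near $x=\rho_B(\Delta)$. Both constructions force this behavior on a whole class of policies.

For Theorem 2, each arrival has several random choices in each of $\Delta$ categories. Greedy exploits the power of multiple choices [2]. A list policy can correlate its choices across categories, but after a few rare entries are discarded, each choice remains spread out given the earlier ones. A first-moment argument then applies.

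For Theorem 3, we build $\Delta$ layers that should be filled in order. A front-loaded policy must fill many layers at once, and they then block one another.

## 3 Main Algorithms

For $\mathbf u\in\{\mathbf w,\mathbf d\}$, the benchmark LP is
$$\mathrm{LP}_{\mathbf u}=\max\Big\{\sum_S\mathbf u(S)x_S:\ \sum_{S\in\mathcal S_j}x_S\le r_j\ \ \forall j,\quad\sum_{S\ni i}x_S\le c_i\ \ \forall i,\quad x\ge0\Big\}.$$
It is an upper bound on the clairvoyant optimum [11, Lemma 1]. Let $x^*$ and $y^*$ be optimal solutions for $\mathbf w$ and $\mathbf d$.

### 3.1 Sampling Without Attenuation

*Proof of Theorem 1.* Put $z=\alpha x^*+\beta y^*$, which is feasible. When $j$ arrives, sample $S\in\mathcal S_j$ with probability $z_S/r_j$.

Consider round $t$ and let $y=(t-1)/T$. The number of earlier samples containing $i$ is binomial with mean at most $yc_i$. By the Chernoff bound, $i$ is full with probability at most $\psi(y)^{c_i}\le\psi(y)^B$. By a union bound, the expected number of selections of $S$ is at least
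$$\frac{z_S}{T}\sum_{t=1}^T\Big(1-\Delta\,\psi\big(\tfrac{t-1}T\big)^B\Big)^+\ \ge\ z_S\int_0^\rho\Big(1-\frac{\psi(y)^B}{\psi(\rho)^B}\Big)dy.$$
As $\rho-y\le\rho\ln(\rho/y)$, we have $\psi(y)/\psi(\rho)\le(y/\rho)^{1-\rho}$. The integral is therefore at least $\rho-\rho/(1+B(1-\rho))$. Multiplying by the utilities and summing over $S$ proves the theorem. □

### 3.2 A Policy Without a Clock

Fix a utility $\mathbf u\ge0$. For a vector $c$ of remaining capacities, let $c-S$ be the vector after selecting $S$, and define $U$ by
$$U(c)=\sum_jr_j\max\Big\{0,\ \max_{S\in\mathcal S_j\text{ safe at }c}\big[\mathbf u(S)+U(c-S)-U(c)\big]\Big\}.\tag{3}$$
This is a discounted Bellman equation. For a single item it gives a classical prophet-inequality threshold [10]. Let $\mathrm{CF}(\mathbf u)$ be the clock-free policy that takes a maximizing action in (3), with 0 standing for rejection.

*Proof of Theorem 4.* Given the values $U(c-S)$, the right side of (3) is a continuous, nonnegative, non-increasing function of $U(c)$. By induction on total capacity, (3) has a unique solution, and it is nonnegative. If $c\le c'$, the same induction shows that this function for $c'$ dominates the one for $c$. Hence $U(c)\le U(c')$.

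Run any online policy, and let $c^t$ be the remaining capacities before round $t$. By (3), given the past, the expectation of the round's utility plus $U(c^{t+1})-U(c^t)$ is at most $U(c^t)/T$. Summing over rounds,
$$\mathrm{ALG}_{\mathbf u}\le U(c^1)+\mathbb E\Big[\frac1T\sum_{t=1}^TU(c^t)-U(c^{T+1})\Big],$$
with equality for $\mathrm{CF}(\mathbf u)$. By monotonicity the bracket lies in $[0,U(c^1)]$. So $\mathrm{CF}(\mathbf u)$ earns at least $U(c^1)$, and no online policy earns more than $2U(c^1)$.

Now suppose that no convex combination of the finitely many clock-free value pairs dominates $\frac12(\mathrm{ALG}_{\mathbf w},\mathrm{ALG}_{\mathbf d})$. A separating line gives a nonnegative combination $\mathbf u$ of $\mathbf w$ and $\mathbf d$ for which every clock-free policy earns less than $\frac12\mathrm{ALG}_{\mathbf u}$. This is a contradiction. Example 1, with $T\to\infty$, gives tightness. □

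## 4 Proof of Theorem 2

In this section and the next, every type has a *color*, $\mathbf w$ or $\mathbf d$. An assignment has the stated value under the metric of its color and zero under the other metric.

**Example 2.** There are $\Delta$ categories, each with $q$ offline agents of capacity $B$. A type consists of a color and a $\Delta\times a$ array with entries in $[q]$. Row $h$ names the acceptable agents of category $h$. An assignment consists of one acceptable agent from each category and has value $1/(qB)$. All types are equally likely, and $T=2qB$. ∎

Each LP value is at most 1, by the total capacity of one category. Giving every type of one color its first column puts load exactly $B$ on each agent, so both LP values equal 1. The score of a policy is thus its expected number of selections divided by $qB$. We fix $a$ and let $q\to\infty$.

Write $g(\lambda)=\Pr[\mathrm{Poi}(\lambda)\le B]$.

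**Lemma 1.** *Throw $s$ balls independently into $q$ bins, possibly with different distributions. Suppose each ball enters each bin with probability at most $\eta<1$. Then the probability that no bin receives more than $B$ balls is at most $\big[(1-\eta)^{-B}g(s/q)\big]^q$.*

*Proof.* Let $N_i$ be the number of balls in bin $i$, and $\lambda_i$ its mean. The occupancy numbers of independent balls are negatively associated [4]. In particular,
$$\Pr[\forall i:N_i\le B]\le\prod_i\Pr[N_i\le B].$$
If ball $b$ enters bin $i$ with probability $p_b$, then
$$\Pr[N_i=r]=\prod_b(1-p_b)\sum_{|A|=r}\ \prod_{b\in A}\frac{p_b}{1-p_b}\le\frac{e^{-\lambda_i}\lambda_i^r}{r!\,(1-\eta)^r}.$$
So $\Pr[N_i\le B]\le(1-\eta)^{-B}g(\lambda_i)$. The function $g$ is log-concave, because
$$-\frac{g'(\lambda)}{g(\lambda)}=\frac{\lambda^B/B!}{\sum_{r\le B}\lambda^r/r!}$$
is increasing. Since $\sum_i\lambda_i=s$, we get $\prod_ig(\lambda_i)\le g(s/q)^q$. □

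**Lemma 2.** *For every fixed $a\ge1$, every $L$-list policy on Example 2 has score at most $\rho_B(\Delta/K_1)+o(1)$, uniformly over policies.*

*Proof.* The score is at most 1, so assume $\Delta>K_1$. Put $x=\rho_B(\Delta/K_1)$ and $s=\lceil xqB\rceil$. Fix the seed, and pad every list to length $L$ with assignments of the arriving type, allowing repetition. Each entry is then a random vector in $[q]^\Delta$. Entries from different rounds are independent.

*Step 1: rare entries.* Consider the entry at a given round and list position. For $y\in[q]^h$, let $\mu(y)$ be the probability that the entry begins with $y$. This event requires each coordinate of $y$ to occur in the corresponding row of the array. The rows are independent, so
$$\mu(y)\le(a/q)^h.\tag{4}$$
Call $y$ *rare* if $\mu(y)<q^{-h-1/2}$. Call the realized entry *rare* if one of its prefixes is rare, and *common* otherwise. There are $q^h$ prefixes of length $h$, so the entry is rare with probability at most $\Delta/\sqrt q$. The expected total number of rare entries is at most $TL\Delta/\sqrt q=o(q)$.

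By (4), given a prefix that is not rare, the next coordinate takes any particular value with probability at most $\eta:=a^\Delta/\sqrt q$.

*Step 2: a fixed set of entries.* Fix $s$ distinct rounds and one list position in each. Reveal these $s$ entries one category at a time. Given their prefixes of length $h-1$, their $h$-th coordinates are independent. If none of these prefixes is rare, Lemma 1 bounds the probability that category $h$ stays within capacity.

Multiply over the categories and use that $g$ is decreasing. The probability that the entries are all common and jointly respect the capacities is at most
$$\big[(1-\eta)^{-B}g(xB)\big]^{q\Delta}.$$

*Step 3: union bound.* There are $\binom TsL^s\le(2eL/x)^s$ choices of rounds and positions. So the probability $P$ that some $s$ common entries from distinct rounds respect the capacities satisfies
$$\frac{\ln P}q\le xB\ln\frac{2eL}x+\Delta\ln g(xB)+o(1).$$
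By (1), $x\ge1/(e\Delta)$, so the first term is at most $xB\ln(15L\Delta)$. By (2) and $\psi(x)^B=K_1/\Delta$,
$$-\Delta\ln g(xB)\ \ge\ \Delta\Pr[\mathrm{Poi}(xB)=B+1]\ \ge\ \frac{xB}{B+1}\cdot\frac{K_1}{e\sqrt B}\ \ge\ \frac3e\,xB\ln(15L\Delta).$$
Since $3>e$, we have $P\to0$.

Counting common and rare entries separately, the expected number of selections is at most $s+TP+o(q)=xqB+o(q)$. None of these estimates depends on the policy or the seed. □

*Proof of Theorem 2.* Choose $a\ge2$ with $\Delta(1-\varepsilon/2)^a\le\varepsilon/2$. Part 2 is Lemma 2 with $q$ large.

For part 1, fix a color. Greedy selects a safe assignment for every arrival of that color whenever one exists, with a fixed tie-breaking rule, and rejects the other color. Let $m=(1-\varepsilon/2)qB$. While fewer than $m$ selections have been made, less than a fraction $1-\varepsilon/2$ of each category is full. An arrival then has no safe assignment with probability at most $\Delta(1-\varepsilon/2)^a\le\varepsilon/2$.

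The number of selections therefore stochastically dominates $\min\{m,Y\}$, where $Y$ is binomial with $T$ trials and mean $m$. Its expectation is at least $m-\sqrt T$, which exceeds $(1-\varepsilon)qB$ for large $q$. □

**Remark 1** (All Policies Against the LP). For $a=1$, each type has one assignment, so even the clairvoyant is a 1-list policy. By Lemma 2 with $L=1$, no policy of any kind can guarantee a score above $\rho_B(\Delta/K_1)$.

**Remark 2** (Boosting). The heuristic ATT-B, which performs best in the experiments of [11], resamples among the safe assignments in the supports of $x^*$ and $y^*$. Suppose these solutions are vertices of the LP.

A vertex has at most $|I|+|J|$ nonzero variables, counting slacks, and each type accounts for at least one. So at most $|I|$ types have two or more assignments in its support. In Example 2 with $a\ge2$, we have $|I|/|J|\to0$. Hence any policy confined to the two supports is a 2-list policy apart from $o(q)$ expected arrivals. It obeys the bound of Theorem 2 with $L=2$.

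## 5 Proof of Theorem 3

**Example 3.** Put $h=\lceil4/\theta\rceil$ and $Q=2h\Delta$. There are layers $I_1,\dots,I_\Delta$ of offline agents of capacity $B$, with $|I_\ell|=n_\ell=N^\ell$.

A type of *level* $\ell$ consists of a color and a tuple $(v_\ell,\dots,v_\Delta)\in I_\ell\times\dots\times I_\Delta$. The tuple is its only assignment and has value $1/(\Delta Bn_\ell)$. We call $v_\ell$ its *head* and the other agents its *tail*. The types of level $\ell$ share a total rate of $QBn_\ell$ equally. Thus $T=QB\sum_\ell n_\ell$. ∎

We let $N\to\infty$. In this section, asymptotic terms in $N$ may depend on $\Delta,B,\theta$, but not on the policy, the round or the agent.

**Lemma 3.** *Both LP values lie in $[1-1/N,1]$. For large $N$ and either objective, a scheduled policy earns at least $1-\theta$.*

*Proof.* The capacity of $I_\ell$ limits level $\ell$ to total mass $Bn_\ell$, which gives the upper bound. For the lower bound, spread mass $(1-1/N)Bn_\ell$ evenly over the level-$\ell$ types of one color. Every load is then at most $(1-1/N)B\sum_{i\ge0}N^{-i}=B$.

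Now split the horizon into $\Delta$ equal phases. In phase $\ell$, propose exactly the level-$\ell$ arrivals of the desired color. For $v\in I_\ell$, define:

- $X_v$, the number of proposals with head $v$;
- $Y_v$, the number of those whose tail contains a full agent;
- $Z_v$, the load of $v$ before phase $\ell$.

The number of selections with head $v$ is
$$\min\{X_v-Y_v,\ B-Z_v\}\ge\min\{X_v,B\}-Y_v-Z_v.$$
The variable $X_v$ is binomial with mean $hB$. By Chebyshev's inequality, $\Pr[X_v<B]\le h/(h-1)^2\le\theta/2$.

At most $2Bn_\ell$ selections are made by the end of phase $\ell$. During that phase, at most a fraction $2/N$ of each later layer is therefore full, so $\mathbb EY_v=O(1/N)$. The same count for the earlier phases gives $\sum_{v\in I_\ell}Z_v\le2Bn_\ell/N$. Each level thus earns at least $(1-\theta/2-O(1/N))/\Delta$. □

The next two lemmas hold for every scheduled policy. Let $b_t$ be the vector of loads after round $t$, with $b_0=0$. For load vectors $b$ and $b'$, define
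$$\operatorname{dist}(b,b')=\sum_\ell\frac{|\{v\in I_\ell:b(v)\ne b'(v)\}|}{n_\ell}.$$
A selection of level $\ell$ moves the load vector by a distance of at most $2/n_\ell$.

**Lemma 4.** *If $f$ is 1-Lipschitz for this distance, then $\operatorname{Var}f(b_t)=O(1/N)$.*

*Proof.* Run the policy from two load vectors at the same round, with the same arrivals and samples. Suppose their current distance is $\delta$. The distance can change only if the arrival contains an agent on which the two vectors differ.

An arrival has level $\ell$ with probability $QBn_\ell/T$. Given this, it contains such an agent with probability at most $\delta$, and it increases the distance by at most $2/n_\ell$. The expected distance therefore grows by a factor of at most $1+2\Delta QB/T$ per round. Over the whole horizon it grows by a factor of at most $A=e^{2\Delta QB}$.

For $s\le t$, let $f_s(b)$ be the expected value of $f(b_t)$ when the process is started from $b$ after round $s$. By the coupling, $f_s$ is $A$-Lipschitz. The sequence $f_s(b_s)$ is a martingale from $\mathbb Ef(b_t)$ to $f(b_t)$. The conditional variance of its $s$-th increment is at most
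$$\mathbb E\big[(f_s(b_s)-f_s(b_{s-1}))^2\mid b_{s-1}\big]\le\sum_\ell\frac{QBn_\ell}T\Big(\frac{2A}{n_\ell}\Big)^2=O\Big(\frac1{TN}\Big).$$
Summing over $s$ proves the lemma. □

**Lemma 5.** *For every agent $v$ and round $t$, there is $\lambda\ge0$ such that the law of $b_t(v)$ is within total variation distance $O(N^{-1/2})$ of the law of $\min\{B,\mathrm{Poi}(\lambda)\}$.*

*Proof.* Let $p_s(b)$ be the probability that the sample in round $s$ contains $v$ and that none of its other agents is full under $b$. An arrival contains $v$ with probability at most $2QB/T$. Given this event and the arrival's level, its other agents are uniform in their layers. Hence $p_s\le2QB/T$, and $p_s$ is $(2QB/T)$-Lipschitz.

Put $\bar p_s=\mathbb Ep_s(b_{s-1})$. By Lemma 4,
$$\mathbb E|p_s(b_{s-1})-\bar p_s|=O(N^{-1/2}/T).$$
Given $b_{s-1}$, the load $b_s(v)$ is distributed as $\min\{B,b_{s-1}(v)+\xi\}$, where $\xi$ is Bernoulli with mean $p_s(b_{s-1})$. Replace $\xi$ by an independent $\mathrm{Poi}(\bar p_s)$ variable. This changes the law of $b_s(v)$ by at most $\mathbb E|p_s(b_{s-1})-\bar p_s|+\bar p_s^2$ in total variation.

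These errors sum to $O(N^{-1/2})$ over all rounds. Induction on $s$ gives the claim with $\lambda=\sum_{s\le t}\bar p_s$. □

The next lemma says that a Poisson load cannot have a large mean unless it is often full.

**Lemma 6.** *Let $\Gamma\ge1$ and $x=\rho_B(\Gamma)$. For all $\lambda\ge0$,*
$$\min\{1,\lambda/B\}\le x\big(1+e^2\sqrt B\,\Gamma\,\Pr[\mathrm{Poi}(\lambda)\ge B]\big).$$

*Proof.* Let $y=\min\{1,\lambda/B\}$. We may assume $y>x$. Then
$$\psi(y)^B\ge y\,\psi(x)^{B-1}=\frac y{\Gamma\psi(x)}\ge\frac y{ex\Gamma}.$$
By (2) and $\lambda\ge yB$, we have $\Pr[\mathrm{Poi}(\lambda)\ge B]\ge\psi(y)^B/(e\sqrt B)$. Combining the two inequalities proves the lemma. □

*Proof of Theorem 3.* Part 1 is Lemma 3. For part 2, set
$$\delta=\frac\theta{2e\Delta Q},\qquad H=\ln\frac1\delta,\qquad M=1+\Big\lceil\frac H{\ln(1+\theta)}\Big\rceil.$$
Up to absolute constants, $H$ is at most $\ln(\Delta/\theta)$ and $M$ is at most $H/\theta$. So we can choose $C$ such that $K_2\ge e^2\sqrt B\,M(H+1)/\theta$.

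Every policy has $\mathrm{ALG}_{\mathbf w}+\mathrm{ALG}_{\mathbf d}\le1$, so we may assume $\Gamma:=\Delta/K_2>1$. Put $x=\rho_B(\Gamma)$.

Fix a front-loaded policy. Let $m_\ell(t)$ be its expected number of level-$\ell$ selections in the first $t$ rounds, divided by $Bn_\ell$. Let $F_\ell(t)$ be the expected fraction of $I_\ell$ that is full after round $t$, and put $H_\ell(t)=\sum_{k>\ell}F_k(t)$. We use three facts.

First, level-$\ell$ selections are at most the total load on $I_\ell$. Lemmas 5 and 6 therefore give
$$m_\ell(t)\le x\big(1+e^2\sqrt B\,\Gamma F_\ell(t)\big)+o(1).\tag{5}$$

Second, let $\Phi_k$ be the realized fraction of $I_k$ that is full after round $t$. A later arrival of level $\ell$ has a tail with no full agent with conditional probability at most $\prod_{k>\ell}(1-\Phi_k)\le\exp(-\sum_{k>\ell}\Phi_k)$. The sum in the exponent is a 1-Lipschitz function of $b_t$. By Lemma 4,
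$$m_\ell(T)-m_\ell(t)\le Qe^{-H_\ell(t)}+o(1).\tag{6}$$

Third, the arrival rates and the front-loaded property give
$$m_\ell(t)\le Qt/T,\qquad m_\ell(t)/t\ \text{ is non-increasing in }t.\tag{7}$$

Consider the checkpoints $t_i=\lceil T(1+\theta)^{-i}\rceil$ for $0\le i<M$. The largest is $T$, and the smallest is at most $\delta T+1$. Let $\tau_\ell$ be the largest checkpoint with $H_\ell(\tau_\ell)\le H$, or 0 if there is none. We claim that
$$m_\ell(T)\le(1+\theta)\,m_\ell(\tau_\ell)+2Q\delta+o(1).\tag{8}$$
This is clear if $\tau_\ell=T$. Otherwise, let $t'$ be the first checkpoint after $\tau_\ell$. Then $H_\ell(t')>H$, so (6) gives $m_\ell(T)\le m_\ell(t')+Q\delta+o(1)$. If $\tau_\ell>0$, then (7) gives $m_\ell(t')\le(1+\theta)m_\ell(\tau_\ell)+o(1)$. If $\tau_\ell=0$, it gives $m_\ell(t')\le Q\delta+o(1)$. This proves (8).

Next, group the levels by $\tau_\ell$. Suppose $\ell_0$ is the smallest level in the group of checkpoint $t$. The sum of $F_\ell(t)$ over that group is at most $1+H_{\ell_0}(t)\le1+H$. Since $F_\ell(0)=0$,
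$$\sum_\ell F_\ell(\tau_\ell)\le M(H+1).\tag{9}$$

Combining (8), (5) and (9),
$$\mathrm{ALG}_{\mathbf w}+\mathrm{ALG}_{\mathbf d}=\frac1\Delta\sum_\ell m_\ell(T)\le(1+\theta)\,x\Big(1+\frac{e^2\sqrt B\,M(H+1)}{K_2}\Big)+2Q\delta+o(1).$$
The fraction is at most $\theta$ by the choice of $K_2$. By (1), $2Q\delta=\theta/(e\Delta)\le\theta x$. So the total is at most $(1+3\theta+\theta^2)x+o(1)$. Both LP values are at least $1-1/N$ and $\theta\le1/2$. The score is therefore at most $(1+4\theta)x$ for large $N$. □

## 6 Proof of Corollary 1

Let $\rho=\rho_B(\Delta)$. The LP bounds every benchmark from above, so Theorems 1–3 give
$$\sigma_1,\sigma_2\ge\rho-\frac\rho{1+B(1-\rho)},\qquad\sigma_1\le\rho_B(\Delta/K_1),\qquad\sigma_2\le\frac{1+4\theta}{1-\theta}\,\rho_B(\Delta/K_2).$$
The same inequalities hold against the clairvoyant optimum and the LP. By (1) and $1-e^{-u}\ge u/(1+u)$,
$$B(1-\rho)\ge\frac{B\ln\Delta}{B+\ln\Delta}.\tag{10}$$

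(a) The right side of (10) is bounded away from zero. Apply (1), taking $\theta=1/2$ and noting that $B^{1/B}$ is bounded.

(b) Let $\varphi:[0,\infty)\to(0,1]$ be the inverse of $x\mapsto x-1-\ln x$. Then $\rho_B(\Gamma)=\varphi((\ln\Gamma)^+/B)$. The function $\ln\varphi$ is continuous, and its derivative $-1/(1-\varphi)$ is bounded on $[1,\infty)$. It is therefore uniformly continuous.

For fixed $\theta$, both $\ln K_1$ and $\ln K_2$ are $o(B)$. Hence $\rho_B(\Delta/K_i)=(1+o(1))\rho$ for $i=1,2$. Now let $\theta\to0$. The lower bound matches because (10) tends to infinity.

(c) Take $\theta=1/B$, so that $K_1,K_2=\Delta^{o(1)}$. Since $1-\varphi(u)\sim\sqrt{2u}$ as $u\to0$, the quantities $1-\rho$ and $1-\rho_B(\Delta/K_i)$ are all asymptotic to $\sqrt{2\ln\Delta/B}$. The remaining terms are $O(1/B)$ and $O(1/\sqrt{B\ln\Delta})$, which are of lower order. □

## 7 Conclusion and Future Directions

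For large $\Delta$ and $B\gg\ln\ln\Delta$, plain static sampling already attains the best worst-case ratio available to any attenuation scheme, up to a factor $1+o(1)$. On individual instances, a schedule that postpones assignments can gain the whole remaining factor over all front-loaded schedules. On other instances, inventory-aware greedy gains that factor over all schedules. A policy that uses the inventory need lose only a factor of two by ignoring the clock.

Two questions remain. For constant $B$, our bounds leave gaps of order $(\ln\Delta)^{1/B}$ for $\sigma_1$ with $L=1$, and $(\ln\Delta)^{2/B}$ for $\sigma_2$. Also, Example 1 does not limit policies that ignore the clock but randomize afresh in every round, and these may guarantee more than $1/2$.

## References

[1] S. Ahmadian, E. Cohen, and M. Roghani. 2026. Locally sparsified, globally near-optimal: matching under independent vertex arrivals. arXiv:2609.27161.

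[2] Y. Azar, A. Z. Broder, A. R. Karlin, and E. Upfal. 1999. Balanced allocations. *SIAM Journal on Computing*, 29, 1, 180–200.

[3] B. C. Dean, M. X. Goemans, and J. Vondrák. 2005. Adaptivity and approximation for stochastic packing problems. In *Proceedings of SODA*.

[4] D. Dubhashi and D. Ranjan. 1998. Balls and bins: a study in negative dependence. *Random Structures & Algorithms*, 13, 2, 99–124.

[5] D. Fotakis, C. Platanos, and T. Tolias. 2025. Online resource allocation via static bundle pricing. arXiv:2512.16570.

[6] J. Jiang. 2026. Competitive analysis of stock-based thresholds via prophet inequalities in continuous time. arXiv:2608.12073.

[7] W. Ma, C. MacRury, and J. Zhang. 2024. Online contention resolution schemes for network revenue management and combinatorial auctions. arXiv:2403.05378.

[8] W. Ma, D. Simchi-Levi, and J. Zhao. 2018. Dynamic pricing (and assortment) under a static calendar. arXiv:1811.01077.

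[9] J. Marinkovic, J. A. Soto, and V. Verdugo. 2023. Online combinatorial assignment in independence systems. arXiv:2311.00890.

[10] E. Samuel-Cahn. 1984. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability*, 12, 4, 1213–1216.

[11] E. Y. Xu and P. Xu. 2025. Optimizing relevance and diversity in online matching markets: a time-adaptive attenuation approach. *Journal of Artificial Intelligence Research*, 83, Article 37.

[12] P. Xu. 2022. Exploring the tradeoff between competitive ratio and variance in online-matching markets. In *Proceedings of WINE*. arXiv:2209.07580.
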